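# ON THE SOLUTION OF FREDHOLM INTEGRAL EQUATIONS OF THE FIRST KIND BY QUADRATURE AND MATRIX INVERSION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1 The Problem and Some of Its History

We consider the equation

$$u(t)=\int_S K(t,s)z(s)\,ds,\qquad t\in T, \tag{1.1}$$

where $S=[-1,1]$, $T$ is a compact interval, and $u$ is known at distinct data points $t_1,\dots,t_n\in T$. The simplest numerical method is to choose quadrature points $s_1<\dots<s_n$ in $S$ and weights $\omega_k>0$, and to solve

$$\sum_{k=1}^n K(t_i,s_k)\,\omega_k\bar z_k=u(t_i),\qquad i=1,\dots,n. \tag{1.2}$$

The poor behavior of (1.2) is a traditional motive for regularization (see [13], and the example $K=e^{ts}$ in [9, Chapter 1]). In setting the method aside, Wahba [18, §1.1] remarks that the quadrature procedure seems to be what chiefly decides which of the many functions fitting the data it produces. We ask whether this is literally true. Is the behavior of (1.2) a property of the quadrature rule alone, independent of the kernel and the data points? If so, is there a rule for which the method converges?

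Something is known when the data are moments, that is, when $K(t_i,s)=s^{i-1}$. The numbers $\omega_k\bar z_k$ are then product integration weights. They behave well at Gaussian points (Sloan and Smith [16]), and for $z=1$ they grow exponentially at equally spaced points (Ouspensky [12]). The Laplace inversion method of Bellman, Kalaba and Lockett [2] is a reduction to this case.

For other analytic kernels, computations in multiple precision are reported in [6]. Laplace inversion by Gaussian quadrature is studied numerically in [1], and the conditioning of the discrete Laplace transform is analyzed in [7]. We know of no convergence theorem for (1.2) with such kernels and arbitrary data points.

The work closest in technique concerns interpolation. Driscoll and Fornberg [5] recover polynomial interpolation by fixing $n$ and flattening the kernel. Platte and Driscoll [14] reduce Gaussians with equally spaced centers to polynomials by a change of variable. Bos and De Marchi [3] and Yarotsky [19] apply the Harish-Chandra–Itzykson–Zuber formula to $\det(e^{t_is_k})$, and [19] bounds ratios of such determinants to prove convergence of interpolants of analytic functions. We also work with these ratios. We need their asymptotic values, for a fixed kernel and arbitrary points, including oscillatory kernels for which positivity is not available.

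### 1.2 Scope of this note and standing assumptions

Call $K$ *admissible* if $K(t,s)=a(t)b(s)K_0(t,s)$, where $a,b$ are continuous and nowhere zero, and either

$$K_0(t,s)=e^{\gamma ts} \tag{1.3a}$$

or

$$K_0(t,s)=\int_{-\Lambda}^{\Lambda}e^{\xi(\beta t+\gamma s)}f(\xi)\,d\xi . \tag{1.3b}$$

Here $\beta,\gamma$ are nonzero complex numbers, $0<\Lambda<\infty$, and $f$ is integrable and positive almost everywhere. The Laplace, Fourier, Gaussian and sinc kernels are admissible.

The points and weights may change with $n$. By a *quadrature procedure* we mean a sequence of $n$-point rules with positive weights, $\sum\omega_k=2$, which converges for every continuous integrand. We identify a vector $c$ with the step function taking the values $c_k$ on consecutive subintervals of $S$ of lengths $\omega_k$. Its $L_2(S)$ norm is then given by $\|c\|^2=\sum\omega_k|c_k|^2$.

Write $[g]=(g(s_1),\dots,g(s_n))$. The distribution functions of the rules converge uniformly, so $[g]\to g$ uniformly for continuous $g$. Let $A_nz=\bar z$ be the solution of (1.2). We say that *the inversion converges* if $A_nz\to z$ in $L_2(S)$ for every $z\in L_2(S)$.

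For admissible kernels we prove the following.

1. For all large $n$ and arbitrary distinct points, (1.2) is nonsingular. Apart from conjugation by an explicit weight function, $A_n$ equals the corresponding operator for the moment problem, with relative error $O(1/n)$ (Theorem 4.1).
2. Whether the inversion converges depends only on the quadrature procedure, and there is an explicit criterion (Theorem 4.2).
3. With the Gauss–Legendre rule it converges for all data points, without regularization (Theorem 4.3).
4. With equally spaced points including $\pm1$ it diverges for every nonzero $z\in L_1(S)$, at an exact exponential rate determined by the support of $z$ (Theorem 5.1).

Section 6 applies the third result to the choice of the regularizing parameter in [18]. Section 3.3 shows that some restriction on the kernel is needed, although we do not characterize all kernels for which the conclusions hold. Data and arithmetic are exact throughout, and nothing is claimed about measurement or rounding error.

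### 1.3 A Preliminary Formula

Let $q(s)=\prod_k(s-s_k)$ and $\ell_k(s)=q(s)/\{(s-s_k)q'(s_k)\}$. Write $\mathbf t,\mathbf s$ for the vectors of points, and $\mathbf s^{k,x}$ for $\mathbf s$ with $s_k$ replaced by $x$. With $\Delta$ the Vandermonde determinant, put

$$D(\mathbf t,\mathbf s)=\frac{\det K_0(t_i,s_k)}{\Delta(\mathbf t)\Delta(\mathbf s)},$$

which extends to an entire function.

**Theorem 1.1.** *If $D(\mathbf t,\mathbf s)\ne0$, then*

$$\omega_k\bar z_k=\int_S\ell_k^K(x)z(x)\,dx,\qquad \ell^K_k(x)=\ell_k(x)\,\frac{b(x)}{b(s_k)}\,\frac{D(\mathbf t,\mathbf s^{k,x})}{D(\mathbf t,\mathbf s)}. \tag{1.4}$$

*Proof.* Use Cramer's rule and $\Delta(\mathbf s^{k,x})/\Delta(\mathbf s)=\ell_k(x)$. ∎

The function $\ell_k^K$ is the element of the span of the $K(t_i,\cdot)$ with $\ell_k^K(s_l)=\delta_{kl}$. For the moment problem it is $\ell_k$, and the counterpart of $A_n$ is

$$(M_nz)_k=\frac1{\omega_k}\int_S\ell_k(s)z(s)\,ds. \tag{1.5}$$

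## 2. Determinant Lemmas

For $\boldsymbol\xi,\mathbf s\in\mathbb C^n$ let $\mu(\boldsymbol\xi)=n^{-1}\sum\xi_i$ and $v(\boldsymbol\xi)=n^{-1}\sum(\xi_i-\mu(\boldsymbol\xi))^2$. Define the entire function

$$H(\boldsymbol\xi,\mathbf s)=\Big(\prod_{j=0}^{n-1}j!\Big)\frac{\det(e^{\xi_is_k})}{\Delta(\boldsymbol\xi)\Delta(\mathbf s)}.$$

This is the integral of [8]. The Gaussian factor in the next lemma reflects a known central limit theorem (see [11]). We need a uniform complex version in which one point may be added and another removed.

**Lemma 2.1.** *Fix $R\ge1$. For $n\ge n_0(R)$ there is a continuous function $H(\boldsymbol\xi,\mathbf s;x,y)$, defined when all its arguments have modulus at most $R$ and holomorphic in $x,y$, such that*

$$H(\boldsymbol\xi,\mathbf s;x,x)=H(\boldsymbol\xi,\mathbf s),\qquad H(\boldsymbol\xi,\mathbf s;x,s_k)=H(\boldsymbol\xi,\mathbf s^{k,x}), \tag{2.1}$$

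*and, uniformly,*

$$H(\boldsymbol\xi,\mathbf s;x,y)=\exp\Big\{\mu(\boldsymbol\xi)\big(n\mu(\mathbf s)+x-y\big)+\tfrac12v(\boldsymbol\xi)v(\mathbf s)\Big\}\big(1+O(1/n)\big). \tag{2.2}$$

*Proof.* For a partition $\nu$, let $\chi_\nu[p]$ be the Schur function, written as a real polynomial in the power sums $p_1,p_2,\dots$. Cauchy's identity [10, I.4] states that, as power series in $r$,

$$\sum_\nu r^{|\nu|}\chi_\nu[p]\chi_\nu[p']=\exp\sum_{j\ge1}r^jp_jp_j'/j. \tag{2.3}$$

The Cauchy–Binet formula gives the classical expansion

$$H(\boldsymbol\xi,\mathbf s)=\sum_{\nu}\theta_\nu\,\chi_\nu[p]\chi_\nu[p'],\qquad \theta_\nu=\prod_{(i,j)\in\nu}\frac n{n+j-i}. \tag{2.4}$$

Here $\nu$ has at most $n$ rows, and $p,p'$ are the power sums of $\boldsymbol\xi/\sqrt n$ and $\mathbf s/\sqrt n$.

Let $c=\mu(\mathbf s)$, and let $G$ be the series (2.4) formed instead with

$$p_j=n^{-j/2}\sum_i(\xi_i-\mu(\boldsymbol\xi))^j,\qquad p'_j=n^{-j/2}\Big\{\sum_k(s_k-c)^j+(x-c)^j-(y-c)^j\Big\}.$$

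Define $H(\boldsymbol\xi,\mathbf s;x,y)=e^{\mu(\boldsymbol\xi)(nc+x-y)}G$. Removing factors from rows and columns shows that

$$H(\boldsymbol\xi,\mathbf s')=e^{\mu(\boldsymbol\xi)\sum s_k'}\,H(\boldsymbol\xi-\mu(\boldsymbol\xi),\mathbf s'-c)$$

for every $\mathbf s'$. This gives (2.1).

We have $p_1=0$ and $|p_1'|\le 2R/\sqrt n$, while $|p_j|,|p_j'|\le(n+2)(2R/\sqrt n)^j$. Hence $\sum3^j|p_j|^2$ and $\sum 3^j|p_j'|^2$ are bounded for large $n$. Apply (2.3) to each sequence paired with its complex conjugate. The Schwarz inequality then gives

$$\sum_\nu3^{|\nu|}\,\big|\chi_\nu[p]\chi_\nu[p']\big|\le C. \tag{2.5}$$

Let $d=|\nu|$. In a column of length $l\le n$, the product of the numbers $n+j-i$ is at least $n(n-1)\cdots(n-l+1)\ge(n/e)^l$. Thus $0<\theta_\nu\le e^d$. If $2d^2\le n$, we also have $|\log\theta_\nu|\le2d^2/n$. In all cases, therefore,

$$|\theta_\nu-1|\le4d^2e^d/n\le C3^d/n.$$

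By (2.5), the series $G$ converges uniformly, and replacing each $\theta_\nu$ by $1$ changes it by $O(1/n)$. Since $\chi_\nu[p]=0$ when $\nu$ has more than $n$ rows, (2.3) gives

$$G=\exp\Big(\sum_j p_jp_j'/j\Big)+O(1/n).$$

The term $j=1$ vanishes, the term $j=2$ is $\frac12v(\boldsymbol\xi)v(\mathbf s)+O(1/n)$, and the others sum to $O(1/n)$. The exponent is bounded, so (2.2) follows. ∎

Now let $\boldsymbol\xi$ be a random vector in $[-\Lambda,\Lambda]^n$ with density proportional to $\Delta(\boldsymbol\xi)^2\prod f(\xi_i)$. Put $X=\sum\xi_i-E\sum\xi_i$. The next lemma is known (the limit is a case of the theorem of Breuer and Duits [4]), and we include a short proof.

**Lemma 2.2.** *The standard deviations of $\mu(\boldsymbol\xi)$ and $v(\boldsymbol\xi)$ are $O(1/n)$. For real $\theta$, $Ee^{\theta X}\le e^{\Lambda^2\theta^2/2}$. Moreover $Ee^{\theta X}\to e^{\Lambda^2\theta^2/8}$, uniformly on compact subsets of $\mathbb C$.*

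*Proof.* Let $P$ be the orthogonal projection of $L_2(f\,d\xi)$ onto the polynomials of degree less than $n$. For this ensemble the variance of $\sum g(\xi_i)$ is the squared Hilbert–Schmidt norm of $(I-P)gP$. When $g=\xi^r$, that operator has rank at most $r$ and norm at most $\Lambda^r$. Taking $r=1,2$ proves the first assertion.

For $r=1$ the variance is $\alpha_n(f)^2\le\Lambda^2$, where $\alpha_n(f)$ is the off-diagonal recurrence coefficient of the orthonormal polynomials. Hence, for real $\theta$,

$$\frac{d^2}{d\theta^2}\log Ee^{\theta X}=\alpha_n(e^{\theta\xi}f)^2\le\Lambda^2 .$$

Rakhmanov's theorem [15] states that $\alpha_n\to\Lambda/2$ for any weight on $[-\Lambda,\Lambda]$ which is positive almost everywhere. Integrating twice gives the bound and the limit for real $\theta$. Vitali's theorem extends the limit to $\mathbb C$. ∎

## 3. Examples of Kernels

### 3.1 Exponential Kernels

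The finite Laplace and Fourier transforms have the form (1.3a). The Gaussian kernel $e^{-\gamma(t-s)^2/2}$ is admissible with $a(t)=e^{-\gamma t^2/2}$ and $b(s)=e^{-\gamma s^2/2}$. Imaginary $\gamma$ gives the Fresnel kernel.

### 3.2 Band Limited Kernels

Taking $\beta=-i$, $\gamma=i$ and $f=|W|^2$ in (1.3b) gives the band limited kernels of [18, §3.4], among them $\sin\Lambda(t-s)/\pi(t-s)$. Taking $\beta=\gamma=1$ gives kernels such as $\sinh(t+s)/(t+s)$.

### 3.3 An Analytic Kernel for Which the Conclusions Fail

Let $K(t,s)=1/(t-s)$ and $T=[2,3]$. *No quadrature procedure makes the inversion converge for all choices of data points.*

To see this, note that $\ell_k^K(s)=\ell_k(s)p(s_k)/p(s)$, where $p(s)=\prod(t_i-s)$. If the inversion converges, the norms $\|A_n\|$ are bounded, and so are the norms $\|\ell_k^K\|$. Let $I=[-1,-\frac34]$ and $J=[\frac34,1]$. For large $n$ each contains a quadrature point.

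First take all $t_i\in[2,2+1/n]$, and let $s_k\in I$. By the Markov and Nikolskii inequalities,

$$\|q\|_{L_2(J)}\le C(5/11)^n|q'(s_k)|\le Cn^3(5/11)^n\|q\|_{L_2(I)}.$$

Next take all $t_i\in[3-1/n,3]$, and let $s_k\in J$. In the same way $\|q\|_{L_2(I)}\le Cn^32^n\|q\|_{L_2(J)}$. Together these give $1\le Cn^6(10/11)^n$, which is false for large $n$.

## 4. Main Theorems

**Theorem 4.1.** *Let $K$ be admissible and $R\ge2$. There are $n_0$ and $C$, depending only on $K$, $T$ and $R$, such that the following hold for $n\ge n_0$, any distinct data points, any distinct quadrature points and any positive weights.*

(i) *The system (1.2) is nonsingular, and*

$$\ell_k^K(s)=\ell_k(s)\,\frac{w(s)}{w(s_k)}\,\big(1+\rho(s,s_k)\big),\qquad w(s)=b(s)e^{\tau s}. \tag{4.1}$$

*Here $\rho(x,y)$ is holomorphic for $|x|,|y|\le R$, with $\rho(x,x)=0$ and $|\rho|\le C/n$. The bounded number $\tau$ is $\gamma\mu(\mathbf t)$ in case (1.3a), and $\gamma E\mu(\boldsymbol\xi)$ in case (1.3b).*

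(ii) *Let $M_n^wz=[1/w]\,M_n(wz)$. Then, in operator norm,*

$$\|A_n-M_n^w\|\le\frac Cn\,\|M_n^w\|. \tag{4.2}$$

*Proof.* We construct a holomorphic function $\Phi$ and a constant $c_n\ne0$ such that

$$\Phi(x,x)=c_nD(\mathbf t,\mathbf s)\ne0,\qquad \Phi(x,s_k)=c_nD(\mathbf t,\mathbf s^{k,x}),\qquad \frac{\Phi(x,y)}{\Phi(0,0)}=e^{\tau(x-y)}\big(1+O(1/n)\big). \tag{4.3}$$

Then (i) follows from Theorem 1.1, with $1+\rho=e^{-\tau(x-y)}\Phi(x,y)/\Phi(0,0)$. We apply Lemma 2.1 with a radius large enough for all the arguments that occur. In case (1.3a), $\Phi(x,y)=H(\gamma\mathbf t,\mathbf s;x,y)$ satisfies (4.3).

In case (1.3b), the integral form of the Cauchy–Binet formula gives

$$\det K_0(t_i,s_k)=\frac1{n!}\int\det(e^{\beta\xi_jt_i})\det(e^{\gamma\xi_js_k})\prod_jf(\xi_j)\,d\boldsymbol\xi .$$

Thus $D(\mathbf t,\mathbf s)$ is a nonzero constant multiple of $E\{H(\beta\boldsymbol\xi,\mathbf t)H(\gamma\boldsymbol\xi,\mathbf s)\}$. We take

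$$\Phi(x,y)=E\{H(\beta\boldsymbol\xi,\mathbf t)\,H(\gamma\boldsymbol\xi,\mathbf s;x,y)\}.$$

Put $\theta=\beta\mu(\mathbf t)+\gamma\mu(\mathbf s)$ and $\sigma=\frac12(\beta^2v(\mathbf t)+\gamma^2v(\mathbf s))$, both of which are bounded. By (2.2) the expression in braces is

$$\exp\{(n\theta+\gamma(x-y))\,\mu(\boldsymbol\xi)+\sigma v(\boldsymbol\xi)\}\,(1+O(1/n)).$$

Let $\mu_0=E\mu(\boldsymbol\xi)$ and $v_0=Ev(\boldsymbol\xi)$. The variables $\mu(\boldsymbol\xi)-\mu_0$ and $v(\boldsymbol\xi)-v_0$ are bounded. By Lemma 2.2 they have root mean square $O(1/n)$, and $E|e^{\theta X}|^2$ is bounded. The Schwarz inequality gives

$$\Phi(x,y)=\exp\{(n\theta+\gamma(x-y))\mu_0+\sigma v_0\}\,\big(Ee^{\theta X}+O(1/n)\big).$$

By the last assertion of Lemma 2.2, $|Ee^{\theta X}|$ is bounded away from zero for large $n$. This proves (4.3).

For (ii), write $\rho=\sum\rho_{ij}x^iy^j$. Cauchy's estimates give $\sum|\rho_{ij}|\le4\sup|\rho|$. By (4.1),

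$$A_nz-M_n^wz=\sum_{i,j}\rho_{ij}\,[s^j]\,M_n^w(s^iz),$$

and multiplication by $s$ or by $[s]$ does not increase norms. ∎

No stability was assumed, so (4.2) holds even when both operators are exponentially large.

**Theorem 4.2.** *For a quadrature procedure, the following are equivalent.*

(i) *The inversion converges for some admissible kernel and some choice of data points.*

(ii) *It converges for every admissible kernel and every choice of data points.*

(iii) *$M_nz\to z$ for every $z\in L_2(S)$.*

(iv) *The following three conditions hold, with $C$ independent of $n$:*

$$\int_S|P|^2ds\le C\sum_k\omega_k|P(s_k)|^2\quad\text{for all polynomials } P \text{ of degree}<n, \tag{4.4}$$

$$\sum_k\frac1{\omega_k}\Big(\omega_k-\int_S\ell_k\,ds\Big)^2\to0, \tag{4.5}$$

$$2^n\int_Ss^jq(s)\,ds\to0\quad\text{for each fixed } j\ge0. \tag{4.6}$$

*Proof.* Fix a kernel and data points. If either $A_n$ or $M_n$ converges strongly, its norms are bounded. Since $w$ and $1/w$ are uniformly bounded, (4.2) then shows that both sequences are bounded and that $\|A_n-M_n^w\|\to0$.

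Every subsequence has a further subsequence along which $\tau$ converges, so that $w$ tends uniformly to a function $w_\infty$ without zeros. Along it, $A_nz\to z$ if and only if $M_n(w_\infty z)\to w_\infty z$. As $z$ ranges over $L_2(S)$, so does $w_\infty z$. Hence (i), (ii) and (iii) are equivalent.

The adjoint of $M_n$ is Lagrange interpolation, so (4.4) says that the norms $\|M_n\|$ are bounded. This is necessary for (iii), and we now assume it. Condition (4.5) says that $M_n1\to1$. From (1.5),

$$M_n(sz)-[s]M_nz=\mathbf d\int_Sq\,z\,ds,\qquad d_k=\frac1{\omega_kq'(s_k)}. \tag{4.7}$$

For $\deg P<n$, the sum $\sum\omega_kd_kP(s_k)$ is the coefficient of $s^{n-1}$ in $P$. Taking the Chebyshev polynomial $T_{n-1}$ gives $\|\mathbf d\|\ge2^{n-3}$. By expansion in Legendre polynomials, the same coefficient is at most $C2^n\|P\|$, so (4.4) gives

$$\|\mathbf d\|\le C2^n. \tag{4.8}$$

Induction in (4.7) now shows that $M_ns^j\to s^j$ for all $j$ if and only if (4.5) and (4.6) hold. Polynomials are dense, so (iii) and (iv) are equivalent. ∎

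Let $e_j(g)$ be the error of best uniform approximation to $g$ on $S$ by polynomials of degree at most $j$, with $e_j(g)=\sup|g|$ for $j<0$.

**Theorem 4.3.** *With the Gauss–Legendre rule, the inversion converges for every admissible kernel and every choice of data points. If $z$ is continuous, $R\ge2$ and $n\ge n_0$, then*

$$\|A_nz-[z]\|\le C\sum_{j\ge0}R^{-j}e_{n-j}(bz), \tag{4.9}$$

*where $n_0$ and $C$ depend only on $K$, $T$ and $R$. In particular, if $e_n(bz)$ is $O(n^{-r})$ with $r>0$, or $O(\varrho^{-n})$ with $\varrho>1$, then so is the left side.*

*Proof.* The rule is exact to degree $2n-1$. So (4.4) holds with equality and $C=1$, the sum in (4.5) vanishes, and the integral in (4.6) vanishes for $n>j$. This proves convergence.

Also $\|M_n\|=1$, and $M_nP=[P]$ when $\deg P\le n$. Hence $\|M_ng-[g]\|\le2\sqrt2\,e_n(g)$. Expand

$$e^{\tau(s-s_k)}(1+\rho(s,s_k))=\sum_jg_{kj}s^j .$$

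Then $|g_{kj}|\le CR^{-j}$ and $\sum_jg_{kj}s_k^j=1$. By (4.1),

$$b(s_k)\big(\bar z_k-z(s_k)\big)=\sum_jg_{kj}\,\big(M_n(s^jbz)-[s^jbz]\big)_k .$$

Since $e_n(s^jbz)\le e_{n-j}(bz)$, (4.9) follows. For the geometric rate take $R>\varrho$. ∎

Positive weights and high accuracy are not enough for convergence. The Clenshaw–Curtis rule, with $N=n-1$, has $|q'|=2^{1-N}N$ at the interior points $\cos(k\pi/N)$. Its weights there are $(\pi/N)\sin(k\pi/N)+O(N^{-2})$. Thus $\|\mathbf d\|^2\ge c\,4^n\log n$ with $c>0$, contrary to (4.8). With this rule the inversion fails for some $z\in L_2(S)$, whatever the admissible kernel and data points.

## 5. Equally Spaced Quadrature Points

The products $\omega_k\bar z_k$ do not depend on the weights. The next theorem therefore covers the trapezoidal rule, Simpson's rule, and every other positive rule on the same points.

**Theorem 5.1.** *Let $K$ be admissible, let the data points be arbitrary, and let $s_k=-1+2(k-1)/(n-1)$. Let $z\in L_1(S)$ be nonzero, and let $r$ be the largest value of $|s|$ on its essential support. Then, with $0^0=1$,*

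$$\lim_{n\to\infty}\Big(\max_k\omega_k|\bar z_k|\Big)^{1/n}=\sqrt{(1+r)^{1+r}(1-r)^{1-r}}\;>1. \tag{5.1}$$

*Proof.* Put $N=n-1$, $x=(1+s)/2$ and $Z(x)=2b(s)z(s)$. Number the points as $x_k=k/N$, $0\le k\le N$. After a reflection we may suppose that $x_*=(1-r)/2$ belongs to the support of $Z$, which lies in $[x_*,1-x_*]$. Let $h(x)=x^x(1-x)^{1-x}$ and $\kappa=h(x_*)$. The right side of (5.1) is $2\kappa$.

By the reflection formula for the gamma function,

$$Q(x)=\sin(\pi Nx)\int_0^1\xi^{Nx}(1-\xi)^{N-Nx}d\xi=\frac{\pi Nx}{(N+1)!}\prod_{k=1}^N(k-Nx). \tag{5.2}$$

The integral is at most $h(x)^N$. Hence $|Q(x)|\le h(x)^N$ and $|Q(x)/(x-x_k)|\le\pi Nh(x)^N$ on $[0,1]$. Also $|Q'(x_k)|=\frac{\pi N}{N+1}\binom Nk^{-1}$.

Theorem 4.1 with $R=5$ gives

$$b(s_k)\,\omega_k\bar z_k\,Q'(x_k)=\int_0^1\frac{Q(x)\,g(x,x_k)Z(x)}{x-x_k}\,dx, \tag{5.3}$$

where $g(x,y)$ is holomorphic and bounded uniformly in $N$ for $|x|,|y|\le2$, and $g(x,x)=1$. Hence $\omega_k|\bar z_k|\le CN(2\kappa)^N$, which is the upper bound.

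For the lower bound we must exclude cancellation in (5.3). Suppose that $\max_k\omega_k|\bar z_k|\le(2\kappa)^Ne^{-\delta_0N}$ along a subsequence, with $\delta_0>0$, and restrict $N$ to this subsequence. Call a quantity *small* if it is $O(\kappa^Ne^{-\delta N})$ for some $\delta>0$.

*Step 1.* Fix $c\in(x_*,\frac12)$ and let $B=[0,c]\cup[1-c,1]$. The function

$$F(y)=\int_B\frac{Q(x)g(x,y)Z(x)}{x-y}\,dx$$

is holomorphic in the connected domain $\Omega=\{|y|<2\}\setminus B$, and is $O(\kappa^N)$ on compact subsets.

The part of (5.3) outside $B$ is $O(Nh(c)^N)$, which is small. Since $|Q'(x_k)|\le\pi Nh(x_k)^N$ and $h(\frac12)=\frac12$, the values $F(x_k)$ are uniformly small for $|x_k-\frac12|\le\eta$, provided $\eta>0$ is sufficiently small. The exponent $\delta$ may be kept fixed as $\eta$ decreases.

Interpolate $F$ by a polynomial at these $\nu\sim2\eta N$ points. On their convex hull the Lebesgue constant is at most $2^\nu$. By Cauchy's estimates the remainder there is $O(\kappa^N(C_1\eta)^\nu)$, with $C_1$ depending only on $c$. For sufficiently small $\eta$, therefore, $F$ is uniformly small on the real segment $|y-\frac12|\le\eta/2$. By the two constants theorem it is uniformly small on each compact subset of $\Omega$.

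*Step 2.* Let $\phi_j(y)=\prod_{i=1}^j(Ny+i)/(N+1+i)$. The circle $|y|=\frac12$ lies in $\Omega$, and $|\phi_j|\le1$ on it. Integrate $F\phi_j$ around this circle. Since $g(x,x)=1$, we find that $\int_0^cQ\phi_jZ\,dx$ is small, uniformly in $j\ge0$. By (5.2) and the recurrence for the beta integral, this quantity equals $\int_0^1\xi^jG(\xi)\,d\xi$, where

$$G(\xi)=\int_{x_*}^c\sin(\pi Nx)\,\xi^{Nx}(1-\xi)^{N-Nx}Z(x)\,dx .$$

Let $\psi(\theta)=G(\sin^2\frac\theta2)\,|\sin\theta|$. Its Fourier coefficients are

$$\psi_j=\frac2\pi\int_0^1G(\xi)\,T_{|j|}(1-2\xi)\,d\xi .$$

They are all $O(\kappa^N)$. The moduli of the coefficients of $T_j(1-2\xi)$ sum to $T_j(3)\le6^j$. So for some $\epsilon\in(0,1)$,

$$|\psi_j|\le C\kappa^Ne^{-\epsilon N},\qquad|j|\le2\epsilon N. \tag{5.4}$$

Moreover $\psi$ continues analytically from $(0,\pi)$ to the strip $0<\operatorname{Re}\theta<\pi$. For $U,V\ge0$ we have $U^xV^{1-x}\le h(x)(U+V)$. Also $|\sin\frac\theta2|^2+|\cos\frac\theta2|^2=\cosh\operatorname{Im}\theta$. Hence, in the strip,

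$$|\psi(\theta)|\le C\kappa^Ne^{N(\operatorname{Im}\theta)^2/2},\qquad|\operatorname{Im}\theta|\le1. \tag{5.5}$$

*Step 3.* We show that, for each fixed $d\in(0,\epsilon/2]$,

$$|\psi(\theta)|\le C_d\,\kappa^Ne^{-\epsilon dN/4},\qquad 2d\le\theta\le\pi-2d. \tag{5.6}$$

We use the Gaussian window familiar from sampling theory. Let $Y$ be normal with mean $0$ and variance $\epsilon N/d$. Then

$$I:=\int_{-\infty}^\infty\psi(\theta+t)\frac{\sin\epsilon Nt}{\pi t}\,e^{-\epsilon Nt^2/(2d)}\,dt=\sum_j\psi_je^{ij\theta}\Pr\{|j+Y|\le\epsilon N\}.$$

For $|j|>2\epsilon N$ the probability is at most $e^{-(|j|-\epsilon N)d/2}$. With (5.4) this gives $I=O(\kappa^Ne^{-\epsilon dN/2})$. The part $|t|\ge d$ of the integral satisfies the same bound.

Move the path $[-d,d]$ to the two lower sides of the square with vertices $\pm d,\pm id$. Split the sine into exponentials, and move the term containing $e^{i\epsilon Nt}$ to the two upper sides. The pole at $0$ contributes exactly $\psi(\theta)$.

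On the square, $t=t_1+it_2$ satisfies $t_1^2-t_2^2=d(d-2|t_2|)$. By (5.5), the remaining integrands are at most $C_d\kappa^N$ times

$$\exp N\Big\{-\epsilon|t_2|-\frac\epsilon2(d-2|t_2|)+\frac{t_2^2}2\Big\}\le e^{-\epsilon dN/4}.$$

This proves (5.6).

*Step 4.* There are a nondegenerate compact interval $J\subset(0,\frac12)$ and $\delta>0$ such that

$$|G(\xi)|\le Ce^{-\delta N}\big(\xi^{x_*}(1-\xi)^{1-x_*}\big)^N,\qquad\xi\in J. \tag{5.7}$$

If $x_*>0$, use (5.6) with $d$ sufficiently small, and take a short interval about $\xi=x_*$, where the expression in parentheses equals $\kappa$. If $x_*=0$, then $\kappa=1$. In that case take $d<\epsilon/12$ and $2d\le\theta\le3d$, where $1-\xi=\cos^2\frac\theta2\ge e^{-3d^2}$.

Now define

$$\Psi(\zeta)=\int_{x_*}^c\sin(\pi Nx)\,e^{-N\zeta(x-x_*)}Z(x)\,dx .$$

It is bounded by $\int|Z|$ for $\operatorname{Re}\zeta\ge0$. With $e^{-\zeta}=\xi/(1-\xi)$, (5.7) says that $|\Psi|\le Ce^{-\delta N}$ on a fixed segment of the positive axis.

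The harmonic measure of this segment, in the right half plane slit along it, is positive and vanishes on the imaginary axis. By Hopf's lemma it is at least a positive multiple of $\operatorname{Re}\zeta$ near $i\pi$. The two constants theorem gives $|\Psi(\zeta)|\le Ce^{-\delta'N\operatorname{Re}\zeta}$ there, for some $\delta'>0$.

Put $\zeta=i\pi+p/N$, with $p$ fixed and $\operatorname{Re}p\ge0$. Since $\sin(\pi Nx)e^{-i\pi Nx}=(1-e^{-2\pi iNx})/2i$, the Riemann–Lebesgue lemma gives, as $N\to\infty$,

$$\Big|\int_{x_*}^ce^{-p(x-x_*)}Z(x)\,dx\Big|\le2Ce^{-\delta'\operatorname{Re}p},\qquad\operatorname{Re}p\ge0.$$

By the Paley–Wiener theorem, $Z=0$ almost everywhere on a right neighborhood of $x_*$. This contradicts the choice of $x_*$. ∎

## 6. Quadrature Error and the Choice of λ

In [18, §5] quadrature error is treated as noise, and the regularizing parameter $\lambda$ is matched to its mean square. For admissible kernels and smooth solutions, the error of the Gauss–Legendre rule needs almost no such protection. It is the image, under the discretized operator, of a small function.

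Let $m\ge1$. Let $\mathcal H_1$ be the Sobolev space of functions on $S$ with $z^{(m)}\in L_2$ and $z(-1)=\dots=z^{(m-1)}(-1)=0$, normed by $\|z\|_{\mathcal H_1}=\|z^{(m)}\|$. For an $N$-point rule, $N\ge n$, define $\hat K:\mathcal H_1\to\mathbb C^n$ by

$$(\hat Kz)_i=\sum_{k=1}^NK(t_i,s_k)\,\omega_kz(s_k).$$

With $\bar u=(u(t_1),\dots,u(t_n))$, the estimate (5.23) of [18] is

$$\hat z_\lambda=\hat K^*(\hat K\hat K^*+\lambda I)^{-1}\bar u. \tag{6.1}$$

**Theorem 6.1.** *Let $K$ be admissible, let $z\in\mathcal H_1$, and use the Gauss–Legendre rule with $N\ge\max(n,n_0)$ points. For any distinct data points, $\hat z_0$ is defined, and*

$$\|\hat z_0-z\|_{\mathcal H_1}\le\inf_{\lambda\ge0}\|\hat z_\lambda-z\|_{\mathcal H_1}+CN^{2m}\sum_{j\ge0}2^{-j}e_{N-j}(bz), \tag{6.2}$$

*where $n_0$ and $C$ depend only on $K$, $T$ and $m$. The last term is $O(N^{2m-r})$ if $bz$ has $r$ continuous derivatives.*

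*Proof.* Adjoin $N-n$ further data points, and let $\bar z=A_Nz$. The enlarged matrix is nonsingular, so $\hat K$ is onto and $\hat z_0$ is defined.

For an absolute constant $c>0$, the Gauss–Legendre points are at distance at least $cN^{-2}$ from each other and from $\pm1$, and $\omega_k\ge cN^{-2}$ (see [17]). Take a smooth $\phi$ supported in $[-c/2,c/2]$ with $\phi(0)=1$, and put

$$\varepsilon(s)=\sum_k\big(\bar z_k-z(s_k)\big)\,\phi\big(N^2(s-s_k)\big).$$

Then $\varepsilon\in\mathcal H_1$, $\bar u=\hat K(z+\varepsilon)$, and

$$\|\varepsilon\|_{\mathcal H_1}^2=CN^{4m-2}\sum_k|\bar z_k-z(s_k)|^2\le C'N^{4m}\|A_Nz-[z]\|^2 .$$

Thus $\hat z_\lambda=P_\lambda(z+\varepsilon)$, where $P_\lambda=\hat K^*(\hat K\hat K^*+\lambda I)^{-1}\hat K$. The singular value decomposition shows that $\|P_\lambda\|\le1$ and that $\|z-P_\lambda z\|_{\mathcal H_1}$ is nondecreasing in $\lambda$. Therefore

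$$\|\hat z_0-z\|_{\mathcal H_1}\le\|z-P_\lambda z\|_{\mathcal H_1}+\|\varepsilon\|_{\mathcal H_1}\le\|\hat z_\lambda-z\|_{\mathcal H_1}+2\|\varepsilon\|_{\mathcal H_1}.$$

Now (4.9) gives (6.2), and Jackson's theorem gives the last assertion. ∎

## REFERENCES

1. Aliberti, M., Di Renzo, F., Dimopoulos, P. and Gavriel, D., A novel framework for spectral density reconstruction via quadrature-based Laplace inversion, arXiv:2603.00764 (2026).

2. Bellman, R., Kalaba, R.E. and Lockett, J., Numerical Inversion of the Laplace Transform, American Elsevier, New York (1966).

3. Bos, L. and De Marchi, S., On optimal points for interpolation by univariate exponential functions, Dolomites Res. Notes Approx., 4 (2011), pp. 8-12.

4. Breuer, J. and Duits, M., Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients, J. Amer. Math. Soc., 30 (2017), pp. 27-66.

5. Driscoll, T.A. and Fornberg, B., Interpolation in the limit of increasingly flat radial basis functions, Comput. Math. Appl., 43 (2002), pp. 413-422.

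6. Fujiwara, H., Imai, H., Takeuchi, T. and Iso, Y., Numerical treatment of analytic continuation with multiple-precision arithmetic, Hokkaido Math. J., 36 (2007), pp. 837-847.

7. Hofmann, P.-A., Chuna, T., Dornheim, T. and Hecht, M., Analysis of the ill-conditioning of the discrete inverse Laplace transform in Monte Carlo simulations of quantum many-body systems, arXiv:2609.07208 (2026).

8. Itzykson, C. and Zuber, J.-B., The planar approximation II, J. Math. Phys., 21 (1980), pp. 411-421.

9. Kirsch, A., An Introduction to the Mathematical Theory of Inverse Problems, Springer, New York (1996).

10. Macdonald, I.G., Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press (1995).

11. Meckes, E.S. and Meckes, M.W., Random matrices with prescribed eigenvalues and expectation values for random quantum states, Trans. Amer. Math. Soc., 373 (2020), pp. 5141-5170.

12. Ouspensky, J., Sur les valeurs asymptotiques des coefficients de Cotes, Bull. Amer. Math. Soc., 31 (1925), pp. 145-156.

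13. Phillips, D.L., A technique for the numerical solution of certain integral equations of the first kind, J. Assoc. Comput. Mach., 9 (1962), pp. 84-97.

14. Platte, R.B. and Driscoll, T.A., Polynomials and potential theory for Gaussian radial basis function interpolation, SIAM J. Numer. Anal., 43 (2005), pp. 750-766.

15. Rakhmanov, E.A., On the asymptotics of the ratio of orthogonal polynomials II, Math. USSR Sb., 46 (1983), pp. 105-117.

16. Sloan, I.H. and Smith, W.E., Properties of interpolatory product integration rules, SIAM J. Numer. Anal., 19 (1982), pp. 427-442.

17. Szegő, G., Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, R.I. (1975).

18. Wahba, G., On the numerical solution of Fredholm integral equations of the first kind, Technical Report No. 217, Department of Statistics, University of Wisconsin (1969).

19. Yarotsky, D., Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes, arXiv:1205.5961 (2012).
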